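\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Err}{\mathbb{C}}
\renewcommand{\S}[1]{{\mathcal{#1}}}

\begin{document}
\pagestyle{headings}
\title{Optimal Approximate Class-Duals\\ of Sublinear Models for Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Approximate Class-Duals}
\institute{}
\maketitle

\begin{abstract}
We determine the best approximate class-dual of a sublinear model on Gaussian
graphs. It is a linear function, and for typical large models it is
asymptotically no better than a constant prediction. On unweighted graphs with
$n$ nodes, reversing the labels of a typical model takes a maximum of
$2^{(1-o(1))\binom n2}$ sublinear functions.
\end{abstract}

\section{Introduction}

We strengthen Jain's theorem \cite{JainProof} that almost no sublinear function
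$f(X)=W\cdot X+b$ has a class-dual. That theorem says that every sublinear
function has positive error once the labels assigned by $f$ are exchanged. We
find the least possible error and the function that attains it.

Let $w$ and $x$ be matrices representing the graphs $W$ and $X$, and let
$\bar w$ be the average of all representations of $W$. We write $\Err_f[g]$ for
the error of a classifier $g$ on the exchanged labels. The classifiers we allow
are the \emph{convex} ones, whose negative region is convex. They include all
sublinear functions. The \emph{advantage} $A(W)$ is the largest amount, over
all biases $b$, by which a convex classifier improves on the error of the better
constant prediction. Section~2 gives the formal definitions.

\begin{theorem}\label{thm:main}
Let $x$ have an invariant Gaussian distribution, and let $f(X)=W\cdot X+b$ with
$w\neq\bar w$. Let $F$, $m$ and $\sigma^2$ be the distribution function, median
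and variance of $W\cdot X-\bar w^Tx$, and let $\tau^2$ be the variance of
$\bar w^Tx$.
\begin{enumerate}
\item[(a)] The linear function $f^*(X)=-\bar w^Tx-b-m$ minimizes $\Err_f$ over
all convex classifiers, and
\[
\Err_f[f^*]=\E\min\{p,1-p\},\qquad\text{where } p=F(-b-\bar w^Tx).
\]
\item[(b)] If $\bar w\neq0$, the sublinear minimizers are exactly the positive
multiples of $f^*$.
\item[(c)] With $r=\min\{1,\tau/\sigma\}$, we have $r/16\le A(W)\le r$.
\item[(d)] Let $y\in\{\pm1\}$ be the exchanged label of $X$. For every sublinear
function $g$ there is a linear function $\bar g$ such that
$\E\,\ell(y\bar g(X))\le\E\,\ell(yg(X))$ for all convex non-increasing losses
$\ell:\R\to[0,\infty)$.
\end{enumerate}
\end{theorem}

For the usual group of node permutations, $f^*$ depends only on the total node
weight and the total edge weight of $X$. Thus graph matching is of no use for the
exchanged labels. By (d), the same holds for the hinge and logistic losses.
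Asking when the minimum in (a) vanishes gives the exceptional set in Jain's
theorem exactly.

\begin{corollary}\label{cor:exact}
A sublinear function $f(X)=W\cdot X+b$ has a class-dual if and only if
$w=\bar w$, or $\bar w=0$ and $b\ge0$. These parameters form a Lebesgue null set.
\end{corollary}

The next two results concern typical models. In both, the group consists of all
node permutations, the entries of $w$ are independent standard normal variables,
and $n$ is sufficiently large. The letters $c$ and $C$ denote positive absolute
constants.

\begin{theorem}\label{thm:random}
Let the entries of $x$ be independent and standard normal. For every $t>0$,
with probability at least $1-e^{-t^2/2}-e^{-cn\log n}$ over $w$,
\[
A(W)\le\frac{Ct}{\sqrt{n\log n}}.
\]
If one such weight graph $W_n$ is drawn for each $n$, then $A(W_n)=O(n^{-1/2})$
with probability one.
\end{theorem}

For equally likely classes, the conclusion ``positive error'' of
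\cite{JainProof} therefore becomes ``error at least $1/2-O(n^{-1/2})$''. A
constant prediction has error $1/2$.

The argument of \cite{JainProof} needs open sets of weighted graphs. Our last
result applies to the set $\S B$ of the $2^N$ adjacency matrices of simple
undirected graphs, where $N=\binom n2$.

\begin{theorem}\label{thm:simple}
With probability at least $1-e^{-cn\log n}$ over $w$, the following holds for
every $b$ such that each class of $f(X)=W\cdot X+b$ contains at least a fraction
$n^{-n}$ of $\S B$. The least number $\kappa$ of sublinear functions whose
maximum reverses the labels of $f$ on $\S B$ satisfies
\[
2^{N-C(n\log n)^{3/2}}\le\kappa\le2^N .
\]
\end{theorem}

Sublinear models and class-duals come from \cite{JainSub,JainFlip}. The same
functions were later studied for general groups as max filters \cite{Cahill}.
Apart from \cite{JainProof}, the closest work we know is
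\cite[Sect.~3.3]{JainWarp}, which explains the label dependence of max-linear
classifiers by the convexity of their negative regions. Both accounts of label
dependence are qualitative.

Our main tool is the Gaussian correlation inequality for centered convex sets,
due to Nakamura and Tsuji \cite{NT}, which extends Royen's theorem for symmetric
sets \cite{Royen}. The use of group invariance in place of central symmetry in
such inequalities goes back to Cordero-Erausquin \cite{Cordero}.
Lemma~\ref{lem:mean} adapts the greedy strategy known for linear assignment,
see \cite{LT}. Counting the inequalities needed to cut out a subset of the cube,
as in Theorem~\ref{thm:simple}, goes back to Jeroslow \cite{Jeroslow}.

Section~2 fixes notation and states the results we quote. Section~3 contains six
lemmas, and the proofs of the theorems follow.

\section{Preliminaries}

Let $\S G$ be a non-trivial group of permutations of the entries of
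$\S X=\R^{n\times n}$. We treat matrices as vectors. A graph is an orbit
$X=[x]$, and we identify functions on graphs with $\S G$-invariant functions on
$\S X$. A \emph{sublinear function} has the form
\[
f(x)=W\cdot X+b=\max_{\gamma\in\S G}\,(\gamma w)^Tx+b .
\]
A function $g$ assigns the label $+1$ where $g\ge0$ and $-1$ where $g<0$. An
invariant function $g$ is a \emph{convex classifier} if $\{g<0\}\subseteq\S X$ is
convex. Sublinear functions are convex classifiers, and so are their maxima and
non-negative combinations. This remains true for weight graphs with more than
$n$ nodes, as allowed in \cite{JainSub}.

Let $\S F$ be the subspace of vectors fixed by $\S G$, and let $\S Z=\S F^\perp$.
Both are proper subspaces, because $\S G$ is non-trivial and fixes the all-ones
matrix. The orthogonal projections onto $\S F$ and $\S Z$ are
\[
\bar x=\frac1{|\S G|}\sum_{\gamma\in\S G}\gamma x,\qquad x^\circ=x-\bar x .
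\]
For the group of node permutations, $\S F$ consists of the matrices that are
constant on the diagonal and constant off it, so $\dim\S F=2$. Since
$\gamma w=\bar w+\gamma w^\circ$, we have
\begin{equation}\label{eq:split}
f(x)=\bar w^T\bar x+M(x^\circ)+b,\qquad
M(z)=\max_{\gamma\in\S G}\,(\gamma w^\circ)^Tz .
\end{equation}
The vectors $\gamma w^\circ$ average to zero, so $M\ge0$. We call $f$
\emph{linear} if $w\in\S F$.

An \emph{invariant Gaussian distribution} is a non-degenerate Gaussian
distribution on $\S X$ that is preserved by $\S G$. It may have non-zero mean
and correlated entries. Its mean lies in $\S F$. Its covariance matrix commutes
with every $\gamma$, and hence with the projection onto $\S F$. Consequently
$\bar x$ and $x^\circ$ are independent, and the law $\nu$ of $x^\circ$ is an
invariant, centered, non-degenerate Gaussian measure on $\S Z$. For $x$ with such
a distribution, define
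\begin{align*}
\Err_f[g]&=\Prob(f<0,\ g<0)+\Prob(f\ge0,\ g\ge0),\\
A(W)&=\sup_{b\in\R}\Big(\min\{\Prob(f<0),\Prob(f\ge0)\}-\inf_g\Err_f[g]\Big),
\end{align*}
where the infimum is over convex classifiers. A \emph{class-dual} of $f$ is a
sublinear function $g$ with $\Err_f[g]=0$. Equivalently, $f$ and $g$ assign
opposite labels Lebesgue almost everywhere.

We quote the following results.
\begin{description}
\item[(R1)] \cite[Theorem~1.1]{NT} Let $\nu_0$ be the standard Gaussian measure
on $\R^d$. If $K$ and $L$ are convex and $\int_Kz\,d\nu_0=\int_Lz\,d\nu_0=0$,
then $\nu_0(K\cap L)\ge\nu_0(K)\nu_0(L)$.
\item[(R2)] \cite{Prekopa} Marginals of log-concave densities are log-concave. In
particular, if $F$ is the distribution function of a log-concave density on $\R$,
then $F$ and $1-F$ are log-concave.
\item[(R3)] \cite[Sect.~4]{Bobkov}, \cite[App.~B]{BL} A log-concave density
$\varphi$ on $\R$ with median $m$ and variance $\sigma^2$ satisfies
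$\sup\varphi\le1/\sigma$ and $\varphi(m)\ge1/(\sqrt{12}\,\sigma)$.
\item[(R4)] \cite{BLM} \emph{Sudakov's inequality:} if $\xi_1,\dots,\xi_s$ are
centered and jointly Gaussian with $\E(\xi_i-\xi_j)^2\ge\delta^2$ for $i\ne j$,
then $\E\max_i\xi_i\ge c\,\delta\sqrt{\log s}$.
\emph{Gaussian concentration:} an $L$-Lipschitz function $h$ of a standard normal
vector satisfies $\Prob(h\ge\E h+s)\le e^{-s^2/(2L^2)}$ for $s>0$.
\emph{Hoeffding's inequality:} for $y$ uniform on $\{\pm1\}^N$ and $s>0$, we have
$\Prob(a^Ty\ge s)\le e^{-s^2/(2\|a\|^2)}$.
\end{description}

\section{Auxiliary Results}

\begin{lemma}\label{lem:corr}
Let $K,L\subseteq\S Z$ be convex and $\S G$-invariant. Then
\[
\nu(K\cap L)\ge\nu(K)\nu(L)\quad\text{and}\quad
\nu(K^c\cap L^c)\ge\nu(K^c)\nu(L^c).
\]
\end{lemma}

\begin{proof}
The vector $\int_Kz\,d\nu$ lies in $\S Z$. It is fixed by $\S G$, because $K$ and
$\nu$ are invariant. Hence it is zero, and the same holds for $L$. A linear
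isomorphism that takes $\nu$ to the standard Gaussian measure preserves convexity
and the vanishing of these integrals. So (R1) gives the first inequality. Adding
$1-\nu(K)-\nu(L)$ to both sides gives the second. \qed
\end{proof}

\begin{lemma}\label{lem:law}
Let $w\ne\bar w$. Under $\nu$, the variable $M$ has a log-concave density that is
positive on $(0,\infty)$ and zero on $(-\infty,0)$. Let $F$, $m$ and $\sigma^2$
be its distribution function, median and variance. Then $F$ is
$(1/\sigma)$-Lipschitz, and
\begin{equation}\label{eq:slope}
\big|F(m+s)-\tfrac12\big|\ge\tfrac12\big(1-e^{-|s|/(\sqrt3\,\sigma)}\big)
\qquad(s\in\R).
\end{equation}
\end{lemma}

\begin{proof}
For $v$ in the orbit $[w^\circ]$, consider the Dirichlet domain
\[
\S D_v=\{z\in\S Z: v^Tz\ge u^Tz\text{ for all }u\in[w^\circ]\}.
\]
These convex cones cover $\S Z$ and are permuted transitively by $\S G$. Two of
them meet inside a hyperplane. Since $M$ and $\nu$ are invariant, $M$ has the
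same law as $v^Tz$ with $z$ drawn from $\nu$ conditioned on $\S D_v$. This
conditional measure has a log-concave density. By (R2), $M$ has a log-concave
density $\varphi$.

If $u\in[w^\circ]$ and $u\ne v$, then $\|u\|=\|v\|$ implies $u^Tv<v^Tv$. Thus
$\lambda v$ is an interior point of $\S D_v$ in $\S Z$ for every $\lambda>0$.
Hence $\varphi>0$ on $(0,\infty)$. It vanishes on $(-\infty,0)$ because $M\ge0$.

The Lipschitz bound follows from (R3). The concave functions $\log F$ and
$\log(1-F)$ have derivatives $2\varphi(m)$ and $-2\varphi(m)$ at $m$. For
$s\ge0$, both $F(m-s)$ and $1-F(m+s)$ are therefore at most
$\frac12e^{-2\varphi(m)s}$. Now (R3) gives \eqref{eq:slope}. \qed
\end{proof}

In the next two lemmas, $x$ is standard normal and
$\mu(w)=\E_x[W\cdot X]=\E_xM(x^\circ)$.

\begin{lemma}\label{lem:var}
The standard deviation $\sigma$ of $M(x^\circ)$ is at least $\mu(w)/(\sqrt2\,n)$.
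\end{lemma}

\begin{proof}
This is the Cram\'er--Rao bound for a scale parameter. Put $d=n^2$. Positive
homogeneity of $M$ gives, for $\lambda>0$,
\[
\lambda\mu(w)=\int M(x^\circ)\,(2\pi\lambda^2)^{-d/2}
e^{-\|x\|^2/(2\lambda^2)}\,dx .
\]
Differentiating at $\lambda=1$ yields $\mu(w)=\E[M(x^\circ)(\|x\|^2-d)]$. The
variable $\|x\|^2-d$ has mean zero and variance $2d$. By the Cauchy--Schwarz
inequality, $\mu(w)\le\sigma\sqrt{2d}$. \qed
\end{proof}

\begin{lemma}\label{lem:mean}
Let $\S G$ be the group of node permutations and let $w$ be standard normal. For
large $n$, we have $\mu(w)\ge c\,n^{3/2}\sqrt{\log n}$ with probability at least
$1-e^{-cn\log n}$.
\end{lemma}

\begin{proof}
Take $w$ and $x$ independent, and put $k=\lfloor n/2\rfloor$. For $i>k$, let
$u_i=(w_{il})_{l\le k}$ and $v_i=(x_{il})_{l\le k}$. Define a permutation $\rho$
as follows. Set $\rho(l)=l$ for $l\le k$. For $i=k+1,\dots,n$ in turn, let
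$\rho(i)$ be the unused index $j>k$ that maximizes $u_i^Tv_j$. The entries of $w$
outside the vectors $u_i$ are centered and independent of $(x,\rho)$. Hence
\begin{equation}\label{eq:greedy}
\E\mu(w)\ge\E\sum_{i,l}w_{il}\,x_{\rho(i)\rho(l)}
=\sum_{i>k}\E\,u_i^Tv_{\rho(i)} .
\end{equation}

Let $\Omega$ be the event that $\|v_j-v_{j'}\|^2\ge k$ for all distinct $j,j'>k$.
Each of these squared distances has the law of $2\chi^2_k$, so it is below $k$
with probability at most $e^{-k/16}$. Thus $\Prob(\Omega)\ge1/2$ for large $n$.

Given $x$ and $u_{k+1},\dots,u_{i-1}$, the variable $u_i^Tv_{\rho(i)}$ is the
maximum of $n-i+1$ centered jointly Gaussian variables with $L^2$-distances
$\|v_j-v_{j'}\|$. Its conditional mean is always non-negative. On $\Omega$ it is
at least $c\sqrt{k\log(n-i+1)}$ by Sudakov's inequality. Summing in
\eqref{eq:greedy} gives $\E\mu(w)\ge2c_1n^{3/2}\sqrt{\log n}$ with an absolute
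constant $c_1>0$.

Finally, $|\mu(w)-\mu(w')|\le\|w-w'\|\,\E\|x\|\le n\|w-w'\|$. By Gaussian
concentration, $\mu(w)<c_1n^{3/2}\sqrt{\log n}$ has probability at most
$e^{-c_1^2(n\log n)/2}$. \qed
\end{proof}

In the last lemma, the coordinates of $\R^N$ are indexed by the unordered pairs
$e$ of nodes. The group $\S G$ of node permutations acts transitively on these
pairs.

\begin{lemma}\label{lem:cube}
Let $N\ge2$, $a\in\R^N$ and $\theta\in\R$. Let $1\le k\le N$ be an integer with
$k\|a\|_1/N\ge\theta+|\sum_ea_e|$. If an affine function $h$ is negative on
\[
\S P=\Big\{y\in\{\pm1\}^N:\max_{\gamma\in\S G}\,(\gamma a)^Ty\ge\theta\Big\},
\]
then $h$ is non-negative on at most $N^k$ points of $\{\pm1\}^N$.
\end{lemma}

\begin{proof}
Write $h(y)=v^Ty-s$. Let $u$ be the sign vector of $v$, where the sign of $0$ is
$1$. Let $I$ be a set of $k$ coordinates at which $|v_e|$ is smallest. For
$\gamma\in\S G$, let $y^\gamma$ agree with the sign vector of $\gamma a$ on $I$
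and with $u$ outside $I$. By transitivity,
\[
\frac1{|\S G|}\sum_{\gamma}(\gamma a)^Ty^\gamma
=\frac{k\|a\|_1}{N}+\frac{\sum_ea_e}{N}\sum_{e\notin I}u_e\ \ge\ \theta .
\]
So some $y^\gamma$ belongs to $\S P$, and for this $\gamma$,
\[
s>v^Ty^\gamma\ge\|v\|_1-2\sum_{e\in I}|v_e| .
\]
If $y$ differs from $u$ in at least $k$ coordinates, the choice of $I$ gives
$v^Ty\le\|v\|_1-2\sum_{e\in I}|v_e|<s$. Hence $h\ge0$ on at most
$\sum_{j<k}\binom Nj\le N^k$ points. \qed
\end{proof}

\section*{Proof of Theorem 1}

By \eqref{eq:split}, $W\cdot X-\bar w^Tx=M(x^\circ)$. So $F$, $m$ and $\sigma$ are
the quantities of Lemma~\ref{lem:law}.

\medskip\noindent
(a) Let $g$ be a convex classifier. Fix $\bar x\in\S F$ and consider the slices
\[
K=\{z\in\S Z:f(\bar x+z)<0\},\qquad L=\{z\in\S Z:g(\bar x+z)<0\}.
\]
Both are convex. Both are invariant, since $\gamma(\bar x+z)=\bar x+\gamma z$.
Given $\bar x$, the law of $x^\circ$ is $\nu$. We have $\nu(K)=p$ by
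\eqref{eq:split}, and we put $q=\nu(L)$. By Lemma~\ref{lem:corr}, the conditional
error of $g$ is
\begin{align*}
\nu(K\cap L)+\nu(K^c\cap L^c)&\ge pq+(1-p)(1-q)\\
&=\begin{cases}
p+(1-2p)(1-q)&\text{if }p<1/2,\\
1-p+(2p-1)\,q&\text{if }p\ge1/2.
\end{cases}
\end{align*}

The function $f^*$ is sublinear with weight $-\bar w\in\S F$, and it is constant
on $\bar x+\S Z$. By Lemma~\ref{lem:law}, $p<1/2$ holds exactly when
$-b-\bar w^Tx<m$, that is, when $f^*<0$. So the conditional error of $f^*$ is $p$
in the first case and $1-p$ in the second. This proves the formula for
$\Err_f[f^*]$.

Let $\Delta$ be the set on which $g$ and $f^*$ assign different labels. Its
conditional probability is $1-q$ in the first case and $q$ in the second.
Integrating over $\bar x$ gives
\begin{equation}\label{eq:excess}
\Err_f[g]\ge\Err_f[f^*]+\E\big[\,|2p-1|\,\mathbf 1_\Delta\big].
\end{equation}
In particular, $f^*$ is a minimizer.

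\medskip\noindent
(b) Positive multiples of $f^*$ assign the same labels as $f^*$. Conversely, let
$g$ be a sublinear minimizer with weight $w'$ and bias $b'$. As $\bar w\ne0$, the
variable $\bar w^Tx$ has a density, so $p\ne1/2$ almost surely. By
\eqref{eq:excess}, $\Delta$ is a null set. The open convex sets $\{g<0\}$ and
$H=\{f^*<0\}$ then have the same closure, and so they are equal.

The functional $x\mapsto w'^Tx$ is bounded above by $-b'$ on the half-space $H$.
This forces $w'=-\lambda\bar w$ with $\lambda\ge0$. Hence $w'\in\S F$ and $g$ is
affine. An affine function with negative region $H$ is a positive multiple
of $f^*$.

\medskip\noindent
(c) We have $\Prob(f<0)=\E p$ and $\min\{p,1-p\}=\frac12-|p-\frac12|$. So (a)
gives
\begin{equation}\label{eq:adv}
A(W)=\sup_b\Big(\E\big|p-\tfrac12\big|-\big|\E p-\tfrac12\big|\Big).
\end{equation}
The expression in parentheses is at most $\E|p-\E p|$, and so at most the
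standard deviation of $p$. By Lemma~\ref{lem:law}, $p$ is a
$(1/\sigma)$-Lipschitz function of $\bar w^Tx$ with values in $[0,1]$. Therefore
$A(W)\le r$.

The lower bound is trivial if $\tau=0$, so let $\tau>0$. Choose $-b$ to be the
median of $W\cdot X$. Then $\E p=1/2$. Write $p=F(m+U)$, where
$U=-b-m-\bar w^Tx$ is Gaussian with variance $\tau^2$. Its density is at most
$1/(\sqrt{2\pi}\,\tau)$, so $\Prob(|U|\ge\tau/2)\ge1/2$. From \eqref{eq:slope}
and \eqref{eq:adv} we obtain
\[
A(W)\ge\tfrac14\big(1-e^{-r/\sqrt{12}}\big)
\ge\tfrac r4\big(1-e^{-1/\sqrt{12}}\big)\ge\frac r{16}.
\]
The second step uses concavity in $r\in[0,1]$, and the third uses
$1/\sqrt{12}>\log(4/3)$.

\medskip\noindent
(d) Put $\bar g=\E[g\mid\bar x]$. Applying \eqref{eq:split} to $g$ and using the
independence of $\bar x$ and $x^\circ$ shows that $\bar g$ is linear. Fix
$\bar x$, regard $g$ as a function of $z=x^\circ$, and let $K$ be as in (a). The
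exchanged label is $+1$ on $K$ and $-1$ on $K^c$.

Since $g$ is convex and $\ell$ is non-increasing, the sets $\{\ell(g)>s\}$ and
$\{\ell(-g)\le s\}$ are convex and invariant for every $s\ge0$. Apply the two
inequalities of Lemma~\ref{lem:corr} to $K$ and these sets, respectively, and
integrate over $s$. Together with Jensen's inequality, this gives
\begin{align*}
\int_K\ell(g)\,d\nu+\int_{K^c}\ell(-g)\,d\nu
&\ge p\int\ell(g)\,d\nu+(1-p)\int\ell(-g)\,d\nu\\
&\ge p\,\ell(\bar g)+(1-p)\,\ell(-\bar g).
\end{align*}
The first and last expressions are the conditional losses of $g$ and $\bar g$.
Integrating over $\bar x$ proves (d). \qed

\begin{remark}
The proof uses only that a finite group acts orthogonally. It therefore also
covers undirected graphs and vector-valued attributes. Some assumption on the
distribution is needed. If $x$ is uniform on the unit sphere, then
$\{\|x\|<1\}\cup\{\|x\|=1,\ f\ge0\}$ is the negative region of a convex classifier
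with error zero.
\end{remark}

\section*{Proof of Corollary 1}

If $w=\bar w\ne0$, then $-f$ is a class-dual. If $w=0$, a constant is one. Now let
$w\ne\bar w$, and take $x$ standard normal. By Theorem~\ref{thm:main}(a), a
class-dual exists if and only if $p\in\{0,1\}$ almost surely. By
Lemma~\ref{lem:law}, this means that $-b-\bar w^Tx\le0$ almost surely, which holds
exactly when $\bar w=0$ and $b\ge0$. In all these cases $w$ lies in the null set
$\S F\cup\S Z$. \qed

\section*{Proof of Theorem 2}

Almost surely $w\ne\bar w$. Here $\tau=\|\bar w\|$, so Theorem~\ref{thm:main}(c)
and Lemma~\ref{lem:var} give
\[
A(W)\le\frac{\|\bar w\|}{\sigma}\le\frac{\sqrt2\,n\,\|\bar w\|}{\mu(w)} .
\]
The vector $\bar w$ is standard normal in the plane $\S F$, so
$\Prob(\|\bar w\|>t)=e^{-t^2/2}$. Lemma~\ref{lem:mean} now yields the first claim.
For $t=2\sqrt{\log n}$ the failure probabilities are summable in $n$, and the
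Borel--Cantelli lemma gives the second. \qed

\begin{remark}
The Gaussian Poincar\'e inequality gives $\sigma\le\|w\|$. By
Theorem~\ref{thm:main}(c), $A(W)\ge\|\bar w\|/(16\|w\|)$, which is typically of
order $1/n$. We have not determined the typical order of $A(W)$ between $1/n$ and
$1/\sqrt{n\log n}$.
\end{remark}

\section*{Proof of Theorem 3}

For the upper bound, let $z\in\S B$ and let $J$ be the all-ones matrix. For
$x\in\S B$ we have $(2z-J)^Tx-J^Tz=-\|x-z\|^2$. So, within $\S B$, the sublinear
function with weight $2z-J$ and bias $-J^Tz$ is non-negative exactly on the orbit
of $z$. Taking one such function for each $z$ with $f(z)<0$ gives $\kappa\le2^N$.

For the lower bound, put $a_e=w_{ij}+w_{ji}$ and $y_e=2x_{ij}-1$ for $e=\{i,j\}$.
This identifies $\S B$ with $\{\pm1\}^N$, and
$2(\gamma w)^Tx=(\gamma a)^Ty+\sum_ea_e$. The positive class of $f$ is thus the
set $\S P$ of Lemma~\ref{lem:cube} with $\theta=-2b-\sum_ea_e$.

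The $a_e$ are independent centered normal variables with variance $2$, and
$\E|a_e|=2/\sqrt\pi>1$. By Gaussian concentration, with probability at least
$1-e^{-cn\log n}$,
\[
\|a\|_1\ge N,\qquad\|a\|\le2\sqrt N,\qquad
\Big|\sum_ea_e\Big|\le\sqrt{Nn\log n}.
\]
These conditions do not involve $b$. Assume them, and let $b$ be as in the
theorem. If $\theta>0$, Hoeffding's inequality and a union bound over $\S G$ give
\[
n^{-n}\le2^{-N}|\S P|\le n^n e^{-\theta^2/(8N)}.
\]
Hence $\theta\le4\sqrt{Nn\log n}$ in every case. For large $n$,
Lemma~\ref{lem:cube} therefore applies with $k=\lceil5\sqrt{Nn\log n}\,\rceil$.

Suppose that a maximum of $\kappa$ sublinear functions reverses the labels of $f$
on $\S B$. It is a maximum of at most $\kappa\,n!$ affine functions of $y$. Each of
them is negative on $\S P$, and at every point outside $\S P$ one of them is
non-negative. By Lemma~\ref{lem:cube},
\[
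\kappa\,n!\,N^k\ge2^N-|\S P|\ge n^{-n}2^N .
\]
Since $\log(n^n\,n!\,N^k)=O\big((n\log n)^{3/2}\big)$, the lower bound follows.
\qed

\begin{remark}
Biases as in Theorem~\ref{thm:simple} exist almost surely. The map $x\mapsto w^Tx$
is almost surely injective on $\S B$, so $W\cdot X$ takes each value at most $n!$
times there. Some bias therefore gives both classes at least $2^{N-1}-n!$
elements.
\end{remark}

\end{document}
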